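# Limits on improving the block product preconditioner for randomly oriented saddle point problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The block product (BP) preconditioner of Liao, Zhang and Zhu replaces the Schur complement $D+BA^{-1}B^T$ by $\beta I+D$. We determine how much this choice can lose when $BA^{-1}B^T$ is Haar-rotated relative to $D$, the right-hand side is isotropic, and the dimension tends to infinity. First, no fixed preconditioner independent of the rotation improves on the limiting condition number of the best shift. Second, consider all adaptive randomized methods that use $D$ freely and access $A$ and $B$ only through products with $BA^{-1}B^T$. Suppose that the best of them asymptotically needs $N_*$ steps per fixed error reduction. If the limiting eigenvalue density of $BA^{-1}B^T$ is positive almost everywhere on its spectral interval, then conjugate gradients with one explicit shift needs at most $9N_*^{3/2}$ steps. Third, the exponent $3/2$ is sharp. We construct problems on which every fixed choice of the BP parameters needs $N^{3/2}/12$ steps, while a variable-shift recursion with two products per step needs at most $N+1$.

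*Key words:* saddle point problems, block product preconditioner, optimal parameter, lower bound, Krylov subspace method, free probability

*MSC:* 65F08, 65F10, 60B20, 46L54

## 1. Introduction

We study the saddle point system

$$
\mathcal A\begin{bmatrix}x\\y\end{bmatrix}:=\begin{bmatrix}A&B^T\\-B&D\end{bmatrix}\begin{bmatrix}x\\y\end{bmatrix}=\begin{bmatrix}f\\g\end{bmatrix}.\tag{1.1}
$$

Here $A\in\mathbb R^{n\times n}$ and $D\in\mathbb R^{m\times m}$ are symmetric, $A\succ0$, $D\succeq0$, and $B$ has rank $m$. Applications are surveyed in [2]. We write $S=BA^{-1}B^T$ and $H=S+D$.

Starting from the HSS preconditioner [1] and its simplified form [5], Liao, Zhang and Zhu [15] introduced the block product preconditioner

$$
\mathcal P_{\rm BP}(\alpha,\beta)=\begin{bmatrix}A&0\\-B&I\end{bmatrix}\begin{bmatrix}I&\frac1\alpha B^T\\0&\beta I+D\end{bmatrix}.
$$

Its second block is cheap because a shift preserves the structure of $D$. They showed that $\mathcal P_{\rm BP}^{-1}\mathcal A$ is block upper triangular, with diagonal blocks $I$ and

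$$
G_\beta=(\beta I+D)^{-1}H .
$$

They also bounded the spectrum of $G_\beta$ through the extreme eigenvalues of $S$, and proposed trace formulas for the parameters.

With conjugate gradients (CG), their bound gives $O(\sqrt{\operatorname{cond}S})$ steps per digit. In the worst case no matrix-vector method has a better order [9]. That worst case already occurs for $D=0$, so it does not tell us whether a shift makes good use of a nontrivial $D$.

Average-case results for polynomial methods [18] likewise concern a single matrix. Approximate message passing is optimal among first order methods for estimation problems with Gaussian matrices [6, 17]. For rotationally invariant matrices, an optimality theorem is known when a whole matrix function counts as one step [10]. These results do not compare a fixed preconditioner with the best use of a given number of products.

In this paper we make that comparison when the spectra of $S$ and $D$ are prescribed, their relative orientation is random, and $m\to\infty$ (Assumption 2.1). Let $N(\beta)$ be the asymptotic step count of the best Krylov method with the BP preconditioner. Let $N_*$ be that of the best method accessing $A$ and $B$ through products with $S$. We prove three results.

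* Among all fixed preconditioners for $H$ that are independent of the orientation, a shift $\beta I+D$ has exactly the least limiting condition number (Theorem 4.2).
* If the limiting density of $S$ is positive almost everywhere on its spectral interval, an explicit shift $\beta_*$ satisfies $N_*\le N(\beta_*)\le9N_*^{3/2}$ (Theorem 4.5).
* There are such problems with $N_*\le N+1$ and $N(\beta)\ge N^{3/2}/12$ for every $\beta>0$, where $N$ is arbitrarily large (Theorem 5.1).

We use several known ideas. Subordination is due to Voiculescu and Biane [3, 16]. The expansion (3.4) goes back to Haagerup [11]; see also [13]. Lemma 4.1 is an estimate of the kind used by Lehner [12]. The rotation argument in Theorem 3.2 adapts the block Krylov reduction of Chewi et al. [7]. The centred filters in Algorithm 2.2 are a device of vector message passing [19], and nested continued fractions for free convolutions appear in [14].

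Section 2 gives the model and a variable-shift recursion. Section 3 shows that this recursion is optimal and finds its rate, which provides the benchmark $N_*$. Section 4 treats the BP preconditioned matrix, Section 5 contains the extremal example, and Section 6 concludes.

## 2. The model and a variable-shift recursion

**Assumption 2.1.** *For each $m$, the matrices $A$, $B_0$, $D$ are deterministic and $B=OB_0$, where $O$ is Haar distributed on the orthogonal group. Moreover $f=0$, and $g$ is uniform on the unit sphere and independent of $O$. With constants independent of $m$,*

$$
0\prec\eta_-I\preceq S\preceq\eta_+I,\qquad 0\preceq D\preceq d_+I .
$$

*The empirical eigenvalue distributions of $S$ and $D$ converge weakly to $\mu$ and $\nu$, and $\mu$ has infinite support.*

This assumption holds throughout. Limits as $m\to\infty$ are taken in probability, with the number of steps fixed. Where stated, we also assume:

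**(R)** *The absolutely continuous part of $\mu$ has positive density almost everywhere on $[\eta_-,\eta_+]$.*

System (1.1) reduces to $Hy=g$, and we measure errors by $\|v\|_H^2=v^THv$. An approximation $\tilde y$ yields $\tilde x=-A^{-1}B^T\tilde y$ with $\|x-\tilde x\|_A\le\|y-\tilde y\|_H$.

Start a Krylov method for $\mathcal P_{\rm BP}^{-1}\mathcal A$, such as GMRES, from zero. By the block triangular form, its error in $y$ after $k+1$ steps is $\pi(G_\beta)y$, where $\deg\pi\le k+1$ and $\pi(0)=1$. This holds for every $\alpha$. The best such polynomial is produced by CG for $Hy=g$ with preconditioner $\beta I+D$. Define

$$
\varepsilon_k(\beta)=\lim_{m\to\infty}\min_\pi\|\pi(G_\beta)y\|_H^2,\qquad
N(\beta)=\Big(1-\limsup_{k\to\infty}\varepsilon_k(\beta)^{1/k}\Big)^{-1}.\tag{2.1}
$$

We compare this with *$k$-round methods*. Such a method knows $g$ and all deterministic data, and may use randomness and unlimited computation. In each of $k$ rounds it chooses vectors, as measurable functions of what it has seen, and receives their products with $S$. The number of vectors is bounded independently of $m$. It then returns some $\tilde y$. A lower bound on rounds is in particular a lower bound on products.

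Let $p_0=1,p_1,\dots$ be the orthonormal polynomials of $\mu$, so that

$$
\lambda p_l=b_{l+1}p_{l+1}+a_lp_l+b_lp_{l-1},\qquad b_0=0 .
$$

For $r=0,1,\dots$ and $l\ge1$, define successively

$$
\beta_r=a_0-\frac{b_1^2}{\Delta_{1,r-1}},\qquad
\omega_r=\Big(\int\frac{d\nu(\lambda)}{\beta_r+\lambda}\Big)^{-1}-\beta_r,\qquad
\Delta_{l,r}=a_l+\omega_r-\frac{b_{l+1}^2}{\Delta_{l+1,r-1}},\tag{2.2}
$$

omitting the terms with index $r-1$ when $r=0$. Inductively, $\omega_r\ge0$ and $\beta_r,\Delta_{l,r}\ge\eta_-$. Indeed, the latter numbers are Schur complements of sections of the Jacobi matrix of $\mu$, with a nonnegative diagonal added.

**Algorithm 2.2.**

**(1)** *Solve $(\beta_kI+D)y_0=g$ and set $z_0^0=y_0$.*

**(2)** *For $j=1,\dots,k$, with $r=k-j$, compute*

$$
z_j^l=-\frac1{\Delta_{l,r}}\Big[(S-a_{l-1}I)z_{j-1}^{l-1}+\frac{b_{l-1}^2}{\Delta_{l-1,r+1}}z_{j-2}^{l-2}\Big],\qquad1\le l\le j,\tag{2.3}
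$$

*omitting the last term for $l=1$. Put $v_j=\sum_{l\ge1}z_j^l$, solve $(\beta_rI+D)y_j=(\beta_r+\omega_r)v_j$, and set $z_j^0=y_j-v_j$.*

**(3)** *Return $\hat y=y_0+\dots+y_k$.*

This is a $k$-round method. Like the BP preconditioner, it uses $D$ only through shifted solves.

**Remark 2.3.** *Suppose that $a_l=a$ and $b_{l+1}=b$ for all $l\ge2$. Then two products per round suffice. Indeed, $\Delta_{l,r}=\Delta_{2,r}$ for $l\ge2$, and summing (2.3) shows that $Z_j=\sum_{l\ge2}z_j^l$ satisfies, for $j\ge2$,*

$$
-\Delta_{2,r}Z_j=Sv_{j-1}-a_1z_{j-1}^1-aZ_{j-1}+\frac{b_1^2z_{j-2}^0}{\Delta_{1,r+1}}+\frac{b_2^2z_{j-2}^1+b^2Z_{j-2}}{\Delta_{2,r+1}},
$$

*with $z_0^1=Z_0=Z_1=0$. Thus only $Sz_{j-1}^0$ and $Sv_{j-1}$ are needed.*

## 3. Convergence analysis of the variable-shift recursion

Let $s,d$ be free self-adjoint variables with laws $\mu,\nu$ under a faithful trace $\tau$, and let $h=s+d$. They act by left multiplication on $L^2(\tau)$. We use two standard facts [8, 16].

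**(F1)** Let $W$ be a polynomial in continuous functions of $S$ and of $D$, and let $w$ be the same expression in $s,d$. Then $m^{-1}\operatorname{tr}W$ and $g^TWg$ tend to $\tau(w)$, and $\xi^TWg\to0$ for an independent uniform unit vector $\xi$. This extends to uniform limits such as $H^{-1}$. Further bounded deterministic matrices may be adjoined to $D$ if their joint moments converge, and their limits are then jointly free from $s$.

**(F2)** A *reduced word* is an alternating product of letters $p_l(s)$, $l\ge1$, and bounded functions of $d$ with trace zero. Its *degree* is the sum of the indices $l$. Reduced words, including the empty word $1$, span $L^2(\tau)$. Words of different length or different starting type are orthogonal. Otherwise their inner product is the product of the inner products of corresponding letters.

Let $\mathcal V_k$ be the closed span of the reduced words of degree at most $k$. Repeated centring shows that every product of functions of $d$ and at most $k$ factors $s$ is a combination of such words.

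By (F1), the spectral measure of $\beta G_\beta$ and $y$ in the $H$-inner product converges to a measure $\sigma_\beta$ with

$$
\int\frac{\lambda\,d\sigma_\beta(\lambda)}{\lambda+t}=\tau\big((h+t+td/\beta)^{-1}\big),\qquad t\ge0.\tag{3.1}
$$

The CG polynomials have their zeros in a fixed compact subset of $(0,\infty)$. Hence the limit in (2.1) exists and equals $\min_\pi\int\pi^2d\sigma_\beta$.

**Lemma 3.1.** *In Algorithm 2.2, $z_j^l$ is a multiple of $p_l(S)z_{j-l}^0$, and $H\hat y-g$ is a combination of the vectors $p_{l+1}(S)z_{k-l}^0$, $0\le l\le k$. The coefficients do not depend on $m$.*

*Proof.* Let $\hat p_l=b_1\cdots b_lp_l$ be the monic polynomials. With $r=k-j$, put

$$
F_j^l=(S-a_lI)z_j^l+b_l^2\Delta_{l,r}^{-1}z_{j-1}^{l-1},
$$

omitting the last term for $l=0$. For $j<k$, (2.3) says that $F_j^l=-\Delta_{l+1,r-1}z_{j+1}^{l+1}$. Since $\hat p_{l+1}=(\lambda-a_l)\hat p_l-b_l^2\hat p_{l-1}$, induction on $l$ gives

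$$
z_j^l=C\hat p_l(S)z_{j-l}^0,\qquad F_j^l=C\hat p_{l+1}(S)z_{j-l}^0,\qquad C=\frac{(-1)^l}{\Delta_{1,r+l-1}\cdots\Delta_{l,r}} .
$$

Now sum $Sz_j^l=a_lz_j^l+F_j^l-b_l^2\Delta_{l,r}^{-1}z_{j-1}^{l-1}$ over $0\le l\le j\le k$. By (2.2), the coefficient of $z_j^l$ on the right is $\beta_r$ for $l=0$ and $-\omega_r$ for $l\ge1$. Thus, with $v_0=0$,

$$
S\hat y=\sum_{j=0}^k(\beta_{k-j}z_j^0-\omega_{k-j}v_j)+\sum_{l=0}^kF_k^l .
$$

The shifted solves give $Dy_0=g-\beta_kz_0^0$ and $Dy_j=\omega_{k-j}v_j-\beta_{k-j}z_j^0$ for $j\ge1$. Adding, we get $H\hat y-g=\sum_lF_k^l$. □

**Theorem 3.2.** *Let $\varepsilon_k=\tau(h^{-1})-\tau((\beta_k+d)^{-1})$.*

**(1)** *Algorithm 2.2 satisfies $\|y-\hat y\|_H^2\to\varepsilon_k$, and $\varepsilon_k=\min_{v\in\mathcal V_k}\|h^{-1}-v\|_h^2$.*

**(2)** *For every $k$-round method and every $\delta>0$, $\ \Pr\{\|y-\tilde y\|_H^2<\varepsilon_k-\delta\}\to0$.*

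*Proof.* (1) Run the algorithm in $L^2(\tau)$ with $s,d,1$ in place of $S,D,g$, and call the output $\hat w$. For $j\ge1$,

$$
z_j^0=\frac{\omega_r-d}{\beta_r+d}\,v_j,
$$

and this function of $d$ has trace zero by (2.2). By Lemma 3.1 and induction, $z_j^l$ is a combination of reduced words of degree exactly $j$. These words start with a letter in $s$ precisely when $l\ge1$. Hence $\hat w\in\mathcal V_k$, while $h\hat w-1$ has degree exactly $k+1$ and is orthogonal to $\mathcal V_k$. So $\hat w$ is the Galerkin approximation. Its squared error is $\tau(h^{-1})-\tau(\hat w)$, and $\tau(\hat w)=\tau(z_0^0)$. Now apply (F1).

(2) Suppose first that the eigenvalues of $D$ lie in a fixed finite set, each point of which has positive $\nu$-mass. Then $\mathcal V_k$ has a finite orthonormal basis of reduced words. Let $\mathcal V_k(v)$ be the span of these words, evaluated at $S,D$ and applied to $v$. It is $D$-invariant, and $S\mathcal V_k(v)\subseteq\mathcal V_{k+1}(v)$.

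We modify the method one round at a time. Let $\mathcal W$ be the smallest $D$-invariant space containing $g$ and all earlier queries and answers. Let $u_1,\dots,u_p$ be the next queries, and draw fresh uniform unit vectors $\xi_1,\dots,\xi_p$. For each eigenspace $E$ of $D$, the projections of the $\xi_i$ onto $E\cap\mathcal W^\perp$ almost surely have the largest possible rank. Therefore we can choose, measurably, an orthogonal $U$ with three properties: it commutes with $D$, it fixes $\mathcal W$ pointwise, and it maps each $u_i$ into $\mathcal W+\sum_{i'}\mathcal V_0(\xi_{i'})$.

Condition on $g$, on all auxiliary randomness, and on $O^Tu$ and $Su$ for each earlier query $u$. The latter are successive linear observations of $O$, because $Su=O(B_0A^{-1}B_0^TO^Tu)$. So $O$ is conditionally uniform on the orthogonal matrices consistent with them. The map $O\mapsto U^TO$ preserves this set, and thus $U^TSU$ has the same conditional law as $S$.

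From now on, run the original method on $U^TSU$. That is, multiply its queries and its output by $U$, and the answers by $U^T$. Since $Ug=g$ and $UD=DU$, the law of the error is unchanged.

Do this for every round, and once more with the output in place of the queries. We obtain a method whose output lies in $\mathcal V_k(g)+\sum_i\mathcal V_k(\xi_i)$, with boundedly many independent $\xi_i$. Let $\Pi$ be the orthogonal projector onto this space, which also contains $\hat y$. Completing the square gives

$$
\|y-\tilde y\|_H^2\ge\|y-\hat y\|_H^2-\eta_-^{-1}\|\Pi(g-H\hat y)\|^2 .
$$

By (F1), the Gram matrix of the spanning vectors tends to the identity. By part (1), their inner products with $g-H\hat y$ tend to zero. So the last term tends to zero, which proves this case.

For general $D$, round its eigenvalues down to a fine grid whose positive points are not atoms of $\nu$. Then replace a small positive fraction of them by zero, including all those on levels of vanishing frequency. This gives $D'\preceq D$ of the kind just treated, with limit law $\nu'$ as close to $\nu$ as we wish. The same method is admissible for $H'=S+D'$. Hence

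$$
g^TH^{-1}g-\|y-\tilde y\|_H^2\le2g^T\tilde y-\tilde y^TH'\tilde y\le\int\frac{d\nu'(\lambda)}{\beta_k'+\lambda}+o(1)
$$

in probability, where $\beta_k'$ is defined by (2.2) for $\nu'$. Let $\nu'\to\nu$ and use the continuity of (2.2). □

We can now define the benchmark:

$$
\rho_*=\limsup_{k\to\infty}\varepsilon_k^{1/k},\qquad N_*=(1-\rho_*)^{-1}.
$$

The limiting BP Krylov space lies in $\mathcal V_k$, so $N_*\le N(\beta)$ for every $\beta>0$.

For a positive definite element $u$, let $\mathcal M(u)=1/\tau(u^{-1})$ be its harmonic mean. The next lemma is the subordination theorem [3, Theorem 3.1], [16, Chapter 3], evaluated at a real point outside the spectrum.

**Lemma 3.3.** *Let $u,e$ be bounded, self-adjoint and free, with $u+e$ positive definite. Then there are real $\omega,\beta$ such that $\omega+u$ and $\beta+e$ are positive definite and*

$$
\mathcal M(\omega+u)=\mathcal M(\beta+e)=\mathcal M(u+e)=\beta+\omega .
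$$

*Moreover, the conditional expectation of $(u+e)^{-1}$ given $u$ is $(\omega+u)^{-1}$.*

Applied to $s$ and $d$, the lemma defines the shift $\beta_*$ and a companion $\omega_*$, which satisfy

$$
\int\frac{d\nu(\lambda)}{\beta_*+\lambda}=\int\frac{d\mu(\lambda)}{\omega_*+\lambda}=\frac1{\beta_*+\omega_*}.\tag{3.2}
$$

A harmonic mean lies between the extreme values, so $\eta_-<\beta_*<\eta_+$ and $\omega_*\ge0$. By (3.2), the elements

$$
X=\frac{\omega_*-d}{\beta_*+d},\qquad Y=\frac{\beta_*-s}{\omega_*+s}=\sum_{l\ge1}c_lp_l(s)
$$

have trace zero. Put

$$
\chi=\tau(X^2),\qquad\phi(z)=\sum_{l\ge1}c_l^2z^l,\qquad\gamma=\chi\phi(1),\qquad\kappa_0=\frac{\eta_++\omega_*}{\eta_-+\omega_*}.
$$

**Theorem 3.4.** *We have $\gamma<1$ and*

$$
1/\rho_*=\sup\{z>0:\ \phi(z)<\infty,\ \chi\phi(z)<1\}.
$$

*Proof.* Let $\bar\beta=\beta_*-\eta_-$ and $\bar\omega=\omega_*+\eta_-$. Then $-1<Y\le\bar\beta/\bar\omega$ and $-1<X\le\bar\omega/\bar\beta$. Taking the traces of $(1+Y)(\bar\beta/\bar\omega-Y)$ and $(1+X)(\bar\omega/\bar\beta-X)$ gives

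$$
\phi(1)<\bar\beta/\bar\omega,\qquad\chi\le\bar\omega/\bar\beta .\tag{3.3}
$$

Hence $\gamma<1$. Direct multiplication gives $h(1+X)=(\omega_*+s)(1-YX)$, and therefore

$$
h^{-1}=\frac1{\beta_*+\omega_*}(1+X)\sum_{i\ge0}(YX)^i(1+Y).\tag{3.4}
$$

The series converges in $L^2(\tau)$ by (F2), because $\gamma<1$.

Each alternating word in $X$ and $Y$ occurs once in (3.4). Let $e_j$ be the squared norm of the part of $h^{-1}$ of degree $j$. By (F2),

$$
\sum_je_jz^j=\frac{(1+\chi)(1+\phi(z))}{(\beta_*+\omega_*)^2}\sum_{i\ge0}(\chi\phi(z))^i .
$$

By Theorem 3.2(1), $\varepsilon_k$ lies between $\eta_-$ and $\eta_++d_+$ times $\sum_{j>k}e_j$. So $1/\rho_*$ is the radius of convergence of this series. □

## 4. Spectral properties of the BP preconditioned matrix

Let $\kappa(\beta)$ be the least $K$ such that $C(\beta+d)\preceq h\preceq KC(\beta+d)$ for some $C>0$. This is the ratio of the endpoints of the limiting spectrum of $G_\beta$. The Chebyshev bound for CG gives

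$$
N(\beta)\le\frac{(\sqrt{\kappa(\beta)}+1)^2}{4\sqrt{\kappa(\beta)}}\le\frac{\sqrt{\kappa(\beta)}+3}4 .\tag{4.1}
$$

Let $\Pi_s$ and $\Pi_d$ be the orthogonal projectors onto the reduced words that start with a letter in $s$ and in $d$, respectively. Their ranges are orthogonal, and the complement of their sum consists of the constants.

**Lemma 4.1.** *Let $F_1(s)$ and $F_2(d)$ be bounded and positive definite. Then*

$$
F_1(s)\succeq\mathcal M(F_1(s))(I-\Pi_s),\qquad F_2(d)\succeq\mathcal M(F_2(d))(I-\Pi_d).
$$

*In particular, $F_1(s)+F_2(d)\succeq\min\{\mathcal M(F_1(s)),\mathcal M(F_2(d))\}$.*

*Proof.* By (F2), $L^2(\tau)\cong L^2(\mu)\otimes\operatorname{range}(I-\Pi_s)$. The operator $F_1(s)$ acts on the first factor, and $I-\Pi_s$ projects that factor onto the constants. So the first claim is the Cauchy–Schwarz inequality $(\int v\,d\mu)^2\le\int F_1v^2d\mu\int F_1^{-1}d\mu$. The second is symmetric. The last follows from $\Pi_s+\Pi_d\preceq I$. □

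We first compare the shifts with all other fixed preconditioners. These need not be sparse or commute with $D$.

**Theorem 4.2.** *For each $m$, let $Q$ be a deterministic symmetric positive definite matrix. Suppose that*

$$
\lambda_{\max}(Q^{-1}H)/\lambda_{\min}(Q^{-1}H)\le K
$$

*with probability not tending to zero. Then $\kappa(\beta)\le K$ for some $\beta\in[\eta_-,\eta_+]$.*

*Proof.* Fix $K'>K$. Normalize $\operatorname{tr}Q=\operatorname{tr}H$, so that $\lambda_{\min}(Q^{-1}H)\in[1/K,1]$ on the given event. Cover this interval by finitely many short intervals. After passing to a subsequence and rescaling $Q$, we find $\delta>0$ such that

$$
Q\preceq(1-\delta)H,\qquad(1+\delta)H\preceq K'Q
$$

with probability bounded away from zero. In particular $Q$ is bounded. Along a further subsequence, $(D,Q)$ converges in joint moments to a pair $(d,q)$ that is free from $s$. By (F1), both $s+(d-q)$ and $-s+(K'q-d)$ are positive definite.

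Apply Lemma 3.3 to these two sums. We obtain real numbers $\omega',\beta',\omega'',\beta''$ such that

$$
\begin{aligned}
\mathcal M(\omega'+s)&=\mathcal M(\beta'+d-q)=\omega'+\beta'=:t_1,\\
\mathcal M(\omega''-s)&=\mathcal M(K'q-d-\beta'')=\omega''-\beta''=:t_2,
\end{aligned}
$$

where all four arguments are positive definite. The equations involving $s$ show that $\beta',\beta''\in[\eta_-,\eta_+]$.

The element $q$ cancels from the positive definite combination

$$
\ell=K'(\beta'+d-q)+(K'q-d-\beta'')=(K'-1)d+K'\beta'-\beta'' .
$$

Since $\mathcal M(u)=\min\{\tau(v^*uv):\tau(v)=1\}$, the harmonic mean is superadditive. Hence $\mathcal M(\ell)\ge T:=K't_1+t_2$. Define

$$
\tilde q=\beta'+d-\frac{t_1}T\ell=\frac{t_1+t_2}T(\beta+d),\qquad\beta=\frac{t_2\beta'+t_1\beta''}{t_1+t_2}\in[\eta_-,\eta_+].
$$

By Lemma 4.1,

$$
h-\tilde q=(\omega'+s)+\frac{t_1}T\ell-t_1\succeq0,\qquad
K'\tilde q-h=(\omega''-s)+\frac{t_2}T\ell-t_2\succeq0 .
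$$

Thus $\kappa(\beta)\le K'$. Let $K'\downarrow K$ and use the continuity of $\kappa$ on $[\eta_-,\eta_+]$. □

Next we bound the condition number at $\beta_*$ by two quantities that also limit the optimal method.

**Theorem 4.3.** *The shift (3.2) satisfies $\kappa(\beta_*)\le55\,\kappa_0/(1-\gamma)$.*

*Proof.* Put $\bar s=s-\eta_-$ and $\bar d=d+\eta_-$. Both are nonnegative, and

$$
h=\bar s+\bar d,\qquad\bar\omega+\bar s=\omega_*+s,\qquad\bar\beta+\bar d=\beta_*+d .
$$

Define

$$
\theta=\frac{\bar\omega}{\bar\beta+\bar\omega},\qquad\delta_s=1-\frac{\bar\omega}{\bar\beta}\phi(1),\qquad\delta_d=1-\frac{\bar\beta}{\bar\omega}\chi .
$$

By (3.3), $\delta_s,\delta_d\in[0,1]$. Since $(1-\delta_s)(1-\delta_d)=\gamma$, we have $\delta_s+\delta_d\ge1-\gamma$.

*Lower bound.* The function $u=\bar\omega/(\bar\omega+\bar s)=\theta(1+Y)$ takes values in $(0,1]$. It satisfies $\tau(u)=\theta$ and $\tau(u-u^2)=\theta(1-\theta)\delta_s$. Also,

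$$
\frac{\bar\omega}{\bar\omega+2\bar s}=\frac u{2-u}\le u-\frac12(u-u^2).
$$

Taking traces and reciprocals gives

$$
\mathcal M(\bar\omega+2\bar s)\ge\frac{\bar\omega}\theta\Big(1+\frac{(1-\theta)\delta_s}2\Big)=\bar\omega+\bar\beta\Big(1+\frac{\delta_s}2\Big).
$$

The same argument applies to $\bar d$, with $\bar\beta$ and $\bar\omega$ interchanged. Lemma 4.1 therefore yields

$$
\begin{aligned}
2\bar s&\succeq\bar\beta(1+\delta_s/2)(I-\Pi_s)-\bar\omega\Pi_s,\\
2\bar d&\succeq\bar\omega(1+\delta_d/2)(I-\Pi_d)-\bar\beta\Pi_d .
\end{aligned}
$$

Multiply the first inequality by $1+\delta_d/4$ and the second by $1+\delta_s/4$, and add. The left side is at most $\frac52h$. The right side acts as a scalar on the range of $\Pi_d$, on the range of $\Pi_s$, and on the constants. These three scalars are at least

$$
\tfrac14\bar\beta(\delta_s+\delta_d),\qquad\tfrac14\bar\omega(\delta_s+\delta_d),\qquad\bar\beta+\bar\omega,
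$$

respectively. Hence $h\succeq\frac1{10}(1-\gamma)\min\{\bar\beta,\bar\omega\}\ge\frac1{10}(1-\gamma)\theta\bar\beta$. Together with $\bar d\preceq h$, this gives

$$
\beta_*+d\preceq\frac{11}{(1-\gamma)\theta}\,h .\tag{4.2}
$$

*Upper bound.* Let $\bar\eta=\eta_+-\eta_-$. By convexity, $(2\bar\eta-\bar s)^{-1}\le(1+\bar s/\bar\eta)/(2\bar\eta)$. So $\mathcal M(2\bar\eta-\bar s)\ge2\bar\eta-2\tau(\bar s)$. Lemma 4.1 and (3.2) now give

$$
\bar s\preceq2\bar\eta\,\Pi_s+2\tau(\bar s),\qquad\Pi_s\preceq I-\Pi_d\preceq\frac{\beta_*+d}{\beta_*+\omega_*}.
$$

Note that $(\eta_++\omega_*)/(\beta_*+\omega_*)=\theta\kappa_0\ge1$. Since $\bar s=(\omega_*+s)(1-u)$, we have

$$
\tau(\bar s)\le(\eta_++\omega_*)(1-\theta)=\theta\kappa_0\bar\beta .
$$

Thus $\bar s\preceq4\theta\kappa_0(\beta_*+d)$, and so $h\preceq5\theta\kappa_0(\beta_*+d)$. Combine this with (4.2). □

We also need a lower bound for polynomial approximation. The Remez inequality [4, Theorem 5.1.1] states the following. If $\deg\pi\le k$ and $|\pi|\le1$ on a subset of $[0,L]$ of measure at least $L-\ell>0$, then $|\pi(0)|\le T_k\big(\frac{L+\ell}{L-\ell}\big)$, where $T_k$ is the Chebyshev polynomial.

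**Lemma 4.4.** *Let $0<\ell<L$. Let $\sigma$ be a finite, compactly supported measure whose absolutely continuous part has positive density on a subset of $[0,L]$ of measure greater than $L-\ell$. Then*

$$
\liminf_{k\to\infty}\Big(\min_{\deg\pi\le k,\ \pi(0)=1}\int\pi^2d\sigma\Big)^{1/k}\ge1-4\sqrt{\ell/L}.
$$

*Proof.* For some $\delta>0$, the density is at least $\delta$ on a subset of $[0,L]$ of measure at least $L-\ell+\delta$. By Markov's inequality, $\pi^2\le\delta^{-2}\int\pi^2d\sigma$ on this set, apart from a part of measure at most $\delta$. The Remez inequality gives

$$
\int\pi^2d\sigma\ge\delta^2\,T_k\Big(\frac{L+\ell}{L-\ell}\Big)^{-2}\ge\delta^2\Big(\frac{1-\sqrt{\ell/L}}{1+\sqrt{\ell/L}}\Big)^{2k}.
$$

Finally, $\big(\frac{1-t}{1+t}\big)^2\ge1-4t$ for $t\ge0$. □

**Theorem 4.5.** *Under Assumption 2.1 and condition (R),*

$$
\kappa(\beta_*)\le880\,N_*^3\qquad\text{and}\qquad N_*\le N(\beta_*)\le9N_*^{3/2}.
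$$

*Proof.* For $z\ge1$ we have $\chi\phi(z)\ge\gamma z$. So Theorem 3.4 gives $\rho_*\ge\gamma$, that is, $(1-\gamma)^{-1}\le N_*$.

The same theorem gives $\rho_*\ge\limsup_k(\sum_{l>k}c_l^2)^{1/k}$. In the variable $\lambda=\omega_*+s$,

$$
\sum_{l>k}c_lp_l(s)=(\beta_*+\omega_*)\frac{\pi(\lambda)}\lambda,\qquad\deg\pi\le k+1,\quad\pi(0)=1 .
$$

Apply Lemma 4.4 to the law of $\lambda$ weighted by $\lambda^{-2}$. By (R), we may take $L=\eta_++\omega_*$ and let $\ell\downarrow\eta_-+\omega_*$. This gives $\rho_*\ge1-4/\sqrt{\kappa_0}$, that is, $\kappa_0\le16N_*^2$.

Theorem 4.3 now yields $\kappa(\beta_*)\le880N_*^3$, and (4.1) completes the proof. □

## 5. An extremal example

The exponent $3/2$ arises when $(1-\gamma)^{-1}$ and $\sqrt{\kappa_0}$ are both of order $N$, while the optimal method pays only their maximum. To arrange this, we place almost all eigenvalues of $S$ near two points and spread a small fraction over a long interval.

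Let $N\ge8$, and put

$$
c=\cosh\frac1N,\qquad\eta_-=\frac{c-1}2,\qquad\eta_+=N,\qquad a=\frac{\eta_++\eta_-}2,\qquad b=\frac{\eta_+-\eta_-}4 .
$$

For small $\epsilon>0$, let $\mu$ have the Jacobi coefficients

$$
a_0=a_1=c,\qquad b_1=1,\qquad b_2=\epsilon,\qquad a_l=a,\quad b_{l+1}=b\quad(l\ge2).
$$

Let $\nu$ give mass $\frac12$ to each of the points $0$ and $R=\epsilon^{-2}$. To realize these laws in (1.1), take $n=m$ and $B_0=I$, and let $A^{-1}$ and $D$ be diagonal matrices of quantiles of $\mu$ and $\nu$.

**Theorem 5.1.** *For every $N\ge8$ and all sufficiently small $\epsilon>0$, this problem satisfies Assumption 2.1 and (R), and the following hold.*

**(1)** *Algorithm 2.2 needs two products with $S$ per round, and $N_*\le N+1$.*

**(2)** *For every $\beta>0$, $\ N(\beta)\ge N^{3/2}/12$.*

*Proof.* Constants in $O(\cdot)$ depend only on $N$.

*The measure $\mu$.* Let $\Gamma(w)$ be the integral of $(w+\lambda)^{-1}$ against the semicircle law on $[\eta_-,\eta_+]$. It extends continuously to the closed upper half-plane, with $|\Gamma|\le1/b<1$. It is real on

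$$
Z=\mathbb R\setminus(-\eta_+,-\eta_-),
$$

and has negative imaginary part elsewhere. The continued fraction of $\mu$ reads

$$
\int\frac{d\mu(\lambda)}{w+\lambda}=\frac1{w+\Phi(w)},\qquad\Phi(w)=c-\frac1{c+w-\epsilon^2\Gamma(w)}.\tag{5.1}
$$

For $w\in Z$, the number $v=c+w$ satisfies $v\ge(c+1)/2>1$ or $v\le c-N<-1$. Hence, uniformly on $Z$,

$$
\Phi(w)=c-1/v+O(\epsilon^2).\tag{5.2}
$$

In particular, $w+\Phi(w)=v-1/v+O(\epsilon^2)$ does not vanish on $Z$. Off $Z$ it has positive imaginary part. So the transform (5.1) is continuous on the closed upper half-plane and is real exactly on $Z$. By Stieltjes inversion, $\mu$ is supported on $[\eta_-,\eta_+]$ and satisfies (R).

*Proof of (1).* The number of products follows from Remark 2.3. Equations (3.2) become

$$
\beta_*=\Phi(\omega_*),\qquad\omega_*=\frac{\beta_*R}{2\beta_*+R}.
$$

Thus $\omega_*=\beta_*+O(\epsilon^2)$, and (5.2) gives $\beta_*^2=c^2-1+O(\epsilon^2)$. So $\beta_*$ and $\omega_*$ tend to $\sinh(1/N)$ as $\epsilon\to0$. For small $\epsilon$, it follows that $\kappa_0\le1+N/\omega_*\le4N^2$.

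Expand the identity $(\omega_*+s)(1+Y)=\beta_*+\omega_*$ in the basis $p_l$. This gives

$$
c_1=\beta_*-c,\qquad c_l=-\epsilon c_1\Gamma(\omega_*)(-\zeta)^{l-2}\quad(l\ge2),
$$

where

$$
\zeta=b\,\Gamma(\omega_*)=\frac{\sqrt{\kappa_0}-1}{\sqrt{\kappa_0}+1}\le e^{-2/\sqrt{\kappa_0}}\le e^{-1/N}.
$$

Since $c_1\to-e^{-1/N}$, we obtain

$$
\phi(e^{1/N})=c_1^2e^{1/N}+O(\epsilon^2)\longrightarrow e^{-1/N}<1 .
$$

The function $X$ takes two equally likely values, has mean zero, and exceeds $-1$. Hence $\chi<1$. By Theorem 3.4, $\rho_*\le e^{-1/N}$ for small $\epsilon$, and so $N_*\le N+1$.

*Proof of (2).* Fix $\beta>0$. We show that $\sigma_\beta$ has positive density almost everywhere on

$$
E=\{\lambda\in[N^{-2},N/4]:\ |1-\lambda/\beta|\ge\epsilon\},
$$

once $\epsilon$ is below a threshold that is independent of $\beta$.

Let $\Psi(t)$ be the function (3.1). For $t>0$, the element $e=d+t+td/\beta$ takes the values $t$ and $t+R_t$ with equal weights, where $R_t=R(1+t/\beta)$. Let $\varphi_t$ be the conditional expectation of $(s+e)^{-1}$ given $s$. Lemma 3.3 provides $\omega=\omega(t)$ such that

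$$
(\omega+s)\varphi_t=1,\qquad(\omega-t)(2\xi+R_t)=\xi R_t,\qquad\text{where }\ \xi=\frac1{\Psi(t)}-\omega+t .\tag{5.3}
$$

The second identity says that the harmonic mean of $\xi$ and $\xi+R_t$ equals $\xi-t+\omega$.

The functions $\varphi_t$ and $\Psi(t)=\tau(\varphi_t)$ are analytic on $\mathbb C\setminus(-\infty,0]$, and $\Psi$ has no zeros there. Thus $\omega(t)=(1-\tau(s\varphi_t))/\Psi(t)$ is analytic, and (5.3) holds throughout this domain. For $\operatorname{Im}t>0$ we have $\operatorname{Im}\Psi<0$, which forces $\operatorname{Im}\omega>0$. By (5.1),

$$
\Psi(t)=\frac1{\omega+\Phi(\omega)},\qquad\xi=\Phi(\omega)+t .
$$

At almost every $\lambda>0$ where the density of $\sigma_\beta$ vanishes, $\Psi(-\lambda+i\delta)$ has a finite real limit as $\delta\downarrow0$. Suppose that this happens at some $\lambda\in E$, and note that $|R_{-\lambda}|\ge1/\epsilon$. Let $w$ be a limit point of $\omega(-\lambda+i\delta)$.

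If $w=\infty$, then $\xi\to c-\lambda$ along the corresponding sequence. By (5.3), $\omega$ then stays bounded, which is a contradiction. So $w$ is finite. Since the limit of $\Psi$ is real, $w\in Z$.

By (5.2), the limiting value $\xi=\Phi(w)-\lambda$ is $O(1)$. Hence (5.3) gives $w+\lambda=\xi+O(\epsilon)$. With $v=c+w$, this becomes

$$
2\lambda=2c-v-\frac1v+O(\epsilon).
$$

If $v>1$, then $\lambda\le c-1+O(\epsilon)<N^{-2}$. If $v\le c-N$, then $\lambda\ge N/2+O(\epsilon)>N/4$. Both conclusions contradict $\lambda\in E$, and the claim follows.

For $\epsilon\le\frac12$, the excluded window $|1-\lambda/\beta|<\epsilon$ meets $[0,N/4]$ only if $\beta\le N/2$, and then its length is at most $\epsilon N$. So for small $\epsilon$, the set $[0,N/4]\setminus E$ has measure less than $2N^{-2}$. Lemma 4.4, with $L=N/4$ and $\ell=2N^{-2}$, gives

$$
\liminf_{k\to\infty}\varepsilon_k(\beta)^{1/k}\ge1-4\sqrt8\,N^{-3/2}\ge1-12N^{-3/2}.
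$$

This proves (2). □

**Remark 5.2.** *By (4.1), $\kappa(\beta)\ge N^3/144$ for every $\beta$ in this example. By Theorem 4.2, the same lower bound holds asymptotically for the condition number of every deterministic preconditioner.*

## 6. Conclusions

For large randomly oriented saddle point problems, the block $\beta I+D$ of the BP preconditioner has the least limiting condition number among fixed preconditioners that do not depend on the orientation. Under condition (R), an arbitrary method based on Schur complement products can reduce the step count of the best BP Krylov method at most to its $2/3$ power, up to a constant. A variable-shift recursion achieves this reduction on explicit examples. Both statements hold whether rounds or individual products are counted.

These results concern asymptotic rates in exact arithmetic, with the dimension tending to infinity first. They do not cover preconditioners that exploit the entries of $B$, or structured pairs $S,D$ such as those of a Stokes discretization. We have not determined the largest possible gain when (R) fails.
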